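# Performance bounds of diffusion Kalman filters without excitation conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the diffusion Kalman filter, which makes one information exchange per sample over a connected undirected network, with the centralized Kalman filter. The observation matrices, the process noise gains and the inverses of the transition matrices are assumed bounded. No excitation, observability or stationarity is assumed. For exogenous signals, the error covariance of every sensor is at most a constant multiple of the centralized one, up to the delay imposed by the graph diameter. When measurements are weighted by the network size, we find the exact order of the worst-case relative excess error of the information-weighted network average as the process noise level $\gamma$ tends to zero. It is $\gamma^4$, with an explicit leading constant, if the network mixes faster than the state can contract, and a smaller power of $\gamma$ if it mixes more slowly. For Gaussian random-walk parameters and exogenous regressors, the filter is $L_p$-stable exactly when some estimator is. Under feedback this equivalence survives for stability of all moments, but the constant-factor bound fails.

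**Keywords** distributed adaptive filters, Kalman filter, covariance intersection, performance bounds, stochastic stability, spectral gap

## 1 Introduction

A sensor in a network usually sees only part of an unknown signal and can talk only to its neighbors. Diffusion filters deal with this by alternating local updates with local averaging. The basic question about them is how much is lost in comparison with a fusion center that receives all the data.

Existing results fall into two groups. The first proves stability under a joint information condition. Chen, Liu and Guo [1] did this for diffusion LMS under a cooperative excitation condition that allows correlated and nonstationary regressors, and the condition was weakened in [2]. Kalman-type filters based on covariance intersection [3, 4] are known to be stable for collectively observable time-invariant systems [5], for uniformly observable time-varying systems [6], and for random regressors under cooperative excitation [7]. The second group shows that certain distributed filters approach the centralized one as the number of exchanges, the fusion accuracy or the consensus gain increases [8–10]. These comparisons concern observable systems, or systems whose centralized filter is stable.

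To our knowledge, neither group bounds the loss with one exchange per sample, uniformly over signals that may be weakly or irregularly exciting. Such signals are the difficult case. Every prediction step destroys some information that has not yet been pooled, and in a weakly excited direction the filter has an arbitrarily long memory. The losses could therefore accumulate. Relaxing the excitation condition, and analyzing and comparing Kalman-type cooperative filters, are two of the problems posed at the end of [1].

In this paper we show that the losses do not accumulate when the signals are bounded and exogenous and the dynamics have bounded inverses. The main step is an identity. The diffusion filter computes a centralized weighted least-squares estimate, and its weight matrix has bounds that depend on neither the horizon nor the excitation. This gives constant-factor optimality at each sensor (Theorem 1), near-optimality for small process noise (Theorem 2), and the sharp worst-case rate for the network average (Theorem 3). For Gaussian parameter tracking it also gives necessary and sufficient conditions for stability (Theorem 4). Theorem 5 shows that regressors generated by feedback behave differently.

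We use three classical tools: the least-squares view of Kalman filtering [11], dynamic programming for Markov jump systems [12], and the matrix Kantorovich inequality [13]. Separating consensus from disagreement by the spectral gap follows Lemma 2 of [1].

Section 2 states the results. Section 3 proves the key lemma, Sections 4 and 5 prove the theorems, and Section 6 concludes.

## 2 The main results

### 2.1 Problem formulation

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|x\|_S^2=x^\top Sx$. Symmetric matrices are ordered in the semidefinite sense.

Consider $n$ sensors and the model

$$\theta_{k+1}=M_k\theta_k+\Gamma_k\omega_{k+1},\qquad y_k^i=H_k^i\theta_k+v_k^i,\qquad k\ge0,\tag{1}$$

where $\theta_k\in\mathbb R^m$, and $\theta_0$ has mean zero and covariance $R_0>0$. We call $M_k,\Gamma_k,H_k^i$ the *signals*. The tracking model of [1] is the case $M_k=I$, $\Gamma_k=\gamma I$, $H_k^i=(\varphi_k^i)^\top$.

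Let $A=(a_{ij})$ be the weight matrix of the network, and fix $\alpha\in[1,n]$. Starting from $\vartheta_0^i=0$ and $R_0^i=R_0$, sensor $i$ computes

$$\begin{aligned}
(P_k^i)^{-1}&=\sum_j a_{ij}\big[(R_k^j)^{-1}+\alpha (H_k^j)^\top H_k^j\big],\\
(P_k^i)^{-1}\hat\theta_k^i&=\sum_j a_{ij}\big[(R_k^j)^{-1}\vartheta_k^j+\alpha (H_k^j)^\top y_k^j\big],\\
\vartheta_{k+1}^i&=M_k\hat\theta_k^i,\qquad R_{k+1}^i=M_kP_k^iM_k^\top+\Gamma_k\Gamma_k^\top .
\end{aligned}\tag{2}$$

**Remark 1.** This algorithm is known. For $\alpha=1$ it is the filter of [5], and for $\alpha=n$ it is the information-weighted consensus filter of [14], in each case with one consensus step.

We use the index $0$ for the *network estimate*, defined by

$$(P_k^0)^{-1}=\frac1n\sum_{i=1}^n(P_k^i)^{-1},\qquad (P_k^0)^{-1}\hat\theta_k^0=\frac1n\sum_{i=1}^n(P_k^i)^{-1}\hat\theta_k^i .$$

The sensors would agree on this value if they continued to average at time $k$. Its loss is the part that further averaging cannot repair.

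For a fixed $k$, introduce the global quantities

$$\xi=\mathrm{col}(R_0^{-1/2}\theta_0,\omega_1,\dots,\omega_k),\qquad Y=\mathrm{col}(y_s^j),\qquad V=\mathrm{col}(v_s^j),$$

where $0\le s\le k$ and $1\le j\le n$. By (1), $\theta_s=C_s\xi$ and $Y=G\xi+V$, for matrices $C_s$ and $G$ determined by $R_0$ and the signals. Let $\Lambda_l$ be the projection onto the coordinates of $Y$ with $s\le l$, and put

$$P_{k|l}=C_k(I+G^\top\Lambda_lG)^{-1}C_k^\top,\qquad P_k=P_{k|k}.$$

These are the Riccati matrices of the centralized Kalman predictor and filter.

### 2.2 Definitions and assumptions

**Assumption 1** (Connectivity). The matrix $A$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

Let $\lambda=\|A-\frac1n\mathbf 1\mathbf 1^\top\|<1$, which is the number $\lambda_{\rm gap}$ of [1]. Let $D$ be the diameter, with $D=1$ if $n=1$. Let $a_\tau$ be the smallest entry of $A^\tau$. It is nondecreasing in $\tau$, at most $1/n$, and positive for $\tau\ge D$.

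**Assumption 2** (Boundedness). Each $M_k$ is invertible, and $\|M_k^{-1}\|\le\mu$, $\|\Gamma_k\|\le\gamma$, $\|H_k^i\|\le h$ for positive constants $\mu,\gamma,h$.

**Assumption 3** (Exogenous signals). Conditionally on all the signals, the components of $R_0^{-1/2}\theta_0$, $\omega_k$ and $v_k^i$ are uncorrelated, with mean zero and variance one.

**Remark 2.** The signals may have any dependence across time and across sensors. The $H_k^i$ may vanish for arbitrarily long periods, and the dynamics may be unstable.

**Definition 1.** Under Assumption 3, let $\Pi_k^i$ be the covariance of $\hat\theta_k^i-\theta_k$ given the signals. The *relative excess error* is

$$\Delta_k^i=\lambda_{\max}(P_k^{-1}\Pi_k^i)-1,\qquad 0\le i\le n.$$

Since the Kalman filter is the best linear estimator, $P_k\le\Pi_k^i\le(1+\Delta_k^i)P_k$.

**Definition 2.** An estimator $\{\hat\theta_k\}$ is *$L_p$-stable* if $\sup_k\mathbb E\|\hat\theta_k-\theta_k\|^p<\infty$.

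The next assumption is used only in Theorems 4 and 5.

**Assumption 4** (Gaussian tracking, possibly with feedback). We have $M_k=I$ and $\Gamma_k=\gamma I$. The vectors $R_0^{-1/2}\theta_0$, $\omega_k$, $v_k^i$ are independent and standard Gaussian, and they are independent of a $\sigma$-algebra $\mathcal S$. Each $H_k^i$ is $\mathcal Y_{k-1}$-measurable, where $\mathcal Y_k=\mathcal S\vee\sigma\{y_s^j:s\le k,\ j\le n\}$.

Under Assumption 4, an *estimator* is any sequence adapted to $\mathcal Y_k$. The system is in *open loop* if every $H_k^i$ is $\mathcal S$-measurable.

Finally, put $\varepsilon_\tau=\lambda^\tau/\sqrt{a_\tau}$ and define

$$K=\frac1{a_D}\Big[\frac1\alpha+\gamma^2h^2\Big(\sum_{l=1}^{D-1}\mu^l\Big)^2\Big],\qquad 
\kappa^2=\inf_{\tau\ge D}\Big[\varepsilon_\tau^2+n\gamma^2h^2\Big(\sum_{l=1}^{\tau-1}\mu^l(\lambda^l+\varepsilon_\tau)\Big)^2\Big].\tag{3}$$

Both are finite, and $K\ge1$. Letting $\tau\to\infty$ gives

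$$\kappa\le\sqrt n\,\gamma h\,\frac{\lambda\mu}{1-\lambda\mu}\qquad\text{if }\lambda\mu<1.\tag{4}$$

### 2.3 The main theorems

For $1\le i\le n$, let $\Omega^i$ be the diagonal matrix that multiplies the block $y_s^j$ of $Y$ by $\alpha(A^{k+1-s})_{ij}$. The following lemma is algebraic, so it holds on every sample path.

**Lemma 1.** Under Assumptions 1 and 2, for each $k$ and $0\le i\le n$ there is a matrix $W^i\ge0$, determined by $A,\alpha,R_0$ and the signals, such that

$$\hat\theta_k^i=C_k(I+G^\top W^iG)^{-1}G^\top W^iY,\qquad P_k^i=C_k(I+G^\top W^iG)^{-1}C_k^\top.\tag{5}$$

These matrices satisfy the following bounds.

(a) For $i\ge1$, $\;K^{-1}\Lambda_{k+1-D}\le W^i\le\Omega^i\le\alpha I$.

(b) If $\alpha=n$, then $(1+\kappa^2)^{-1}I\le W^0\le I$, and $\|\Omega^i-W^i\|\le n\kappa^2$ for $i\ge1$.

**Remark 3.** For $\alpha=n$, the network estimate is thus exactly the centralized estimate for a model with extra, correlated measurement noise. The covariance $(W^0)^{-1}-I$ of this fictitious noise is at most $\kappa^2I$ over the whole history.

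**Theorem 1.** Under Assumptions 1–3, every sensor satisfies, at every time $k$,

$$\Pi_k^i\le\alpha P_k^i\le\alpha K\,P_{k|k+1-D}.$$

The second inequality does not need Assumption 3.

*Proof.* Write $W=W^i$. By (5), the error equals $C_k(I+G^\top WG)^{-1}(G^\top WV-\xi)$. Hence

$$\Pi_k^i=C_k(I+G^\top WG)^{-1}(I+G^\top W^2G)(I+G^\top WG)^{-1}C_k^\top.\tag{6}$$

The first inequality follows from $W^2\le\alpha W$. The second follows from $I+G^\top WG\ge K^{-1}(I+G^\top\Lambda_{k+1-D}G)$. ∎

The delay is the one imposed by the graph: at time $k$, the latest measurement that can have arrived from distance $D$ was taken at time $k+1-D$.

For $\alpha=n$ there are bounds with no delay and a factor close to one. Let $H_s=\mathrm{col}(H_s^1,\dots,H_s^n)$ and $\ell_s=\|H_sP_sH_s^\top\|\le1$. Put

$$\delta_k=n\kappa^2+n\Big(\sum_{s=0}^k\lambda^{2(k+1-s)}\ell_s\Big)^{1/2}.$$

**Theorem 2.** Let Assumptions 1–3 hold, and let $\alpha=n$.

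(i) For every $k$,
$$P_k\le P_k^0\le(1+\kappa^2)P_k,\qquad \Delta_k^0\le\frac{\kappa^4}{4(1+\kappa^2)}.$$

(ii) If $\delta_k<1$, every sensor satisfies $\Delta_k^i\le\delta_k^2/(1-\delta_k)^2$.

(iii) If $M_k\equiv I$, every sensor satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\min\{1,\Delta_k^i\}\le8n^2\Big(\kappa^4+\frac{\lambda^2\gamma h\sqrt{mn}}{1-\lambda^2}\Big).$$

**Remark 4.** Fix $\epsilon\in(0,1)$. By (iii) and (4), in parameter tracking each sensor is within a factor $1+\epsilon$ of the optimum in all directions, except during a fraction $O(\gamma/\epsilon)$ of the time. This holds whatever the excitation.

Making $L\ge D$ exchanges per sample replaces $A$ by $A^L$. We may then take $\tau=1$ in (3), so $\kappa^2\le\lambda^{2L}/a_L$. Part (ii) gives $\Delta_k^i=O(\lambda^{2L})$ as $L\to\infty$, with constants that depend only on $A$.

The next theorem shows that the bound on $\Delta_k^0$ is sharp for small $\gamma$. Fix $A,\mu,h$ and $\alpha=n$. Let $\Delta^*(\gamma)$ be the supremum of $\Delta_k^0$ over all $m,R_0,k$ and all systems satisfying Assumptions 2 and 3. If $\lambda=0$, then $\Delta^*=0$.

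**Theorem 3.** Let Assumption 1 hold with $\lambda>0$. As $\gamma\to0$,

$$\begin{aligned}
\Delta^*(\gamma)&=\Big(\frac14+o(1)\Big)\Big(\frac{\sqrt n\,\gamma h\lambda\mu}{1-\lambda\mu}\Big)^4 &&\text{if }\lambda\mu<1,\\
\Delta^*(\gamma)&\asymp\big(\gamma\log(1/\gamma)\big)^4&&\text{if }\lambda\mu=1,\\
\Delta^*(\gamma)&\asymp\gamma^{4\beta},\quad\beta=\frac{\log(1/\lambda)}{\log\mu}&&\text{if }\lambda\mu>1 .
\end{aligned}$$

Here $\asymp$ means equality up to positive factors that depend on $A,\mu,h$. The lower bounds already hold for $m=2$, scalar measurements, $M_k=\mu^{-1}I$ and $\Gamma_k=\gamma I$.

The tracking model of [1] has $\mu=1$ and always belongs to the first case. The exponent deteriorates when the state contracts quickly, and it is unaffected by instability.

**Theorem 4.** Let Assumptions 1, 2 and 4 hold. For $p\ge1$, consider these statements:

(a) the filter (2) is $L_p$-stable at every sensor;

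(b) some estimator is $L_p$-stable;

(c) $\sup_k\mathbb E\|P_k\|^{p/2}<\infty$.

In open loop, they are equivalent for each $p$. With feedback, if one of them holds for all $p\ge1$, then so do the other two.

**Remark 5.** Condition (c) can hold when diffusion LMS fails. Take $m=1$ and $H_k^i\equiv\eta$, where $\eta$ is $\mathcal S$-measurable with density $2\eta$ on $(0,1)$. The scalar Riccati recursion gives $P_k\le\max\{R_0,\gamma/\eta\}$, so (2) is $L_2$-stable. By equation (6) of [1], diffusion LMS with any step sizes in $(0,1)$ has mean square error at least $\gamma^2\sum_{l<k}\mathbb E(1-\eta^2)^{2l}$, which diverges. On the other hand, [1] allows unbounded regressors and non-Gaussian noise, which Theorem 4 does not cover.

**Theorem 5.** Let Assumption 1 hold with $\lambda>0$, let $\alpha=n$, and fix $\gamma,h>0$. For every $C>0$ there are a feedback system with $m=2$ satisfying Assumptions 2 and 4, and a time $k$, such that

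$$\frac1n\sum_{i=1}^n\mathbb E\|\hat\theta_k^i-\theta_k\|^2>C\,\mathbb E\,\mathrm{tr}\,P_{k|k+1-D}.$$

Thus exogeneity cannot be dropped from the error bound of Theorem 1.

## 3 Proof of Lemma 1

Fix $k$, the signals and the data. Define quadratic functions by $U_0^j(x)=\|x\|_{R_0^{-1}}^2$ and

$$\begin{aligned}
J_s^i(x)&=\sum_ja_{ij}\big[U_s^j(x)+\alpha\|y_s^j-H_s^jx\|^2\big],\\
U_{s+1}^j(x)&=\min_u\big\{\|u\|^2+J_s^j\big(M_s^{-1}(x-\Gamma_su)\big)\big\}.
\end{aligned}\tag{7}$$

Put $J_k^0=\frac1n\sum_{i=1}^nJ_k^i$. Completing squares and comparing with (2), we obtain by induction

$$J_k^i(x)=\|x-\hat\theta_k^i\|^2_{(P_k^i)^{-1}}+\text{const},\qquad0\le i\le n.\tag{8}$$

Introduce an auxiliary Markov chain $X_{k+1},X_k,\dots,X_0$ with transition matrix $A$, running backward in time. It starts from $X_{k+1}=i$ if $i\ge1$, and from the uniform distribution if $i=0$. In the latter case, we extend it as a stationary chain to indices above $k+1$. In this section, $\mathsf E$ and $\|\cdot\|_2$ denote the expectation and the $L_2$ norm with respect to this chain alone.

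A *control* is a sequence $u=(u_1,\dots,u_k)$ in which $u_s$ is a function of $X_s,\dots,X_{k+1}$. Given $z_k=x$, it generates the trajectory

$$z_{s-1}=M_{s-1}^{-1}(z_s-\Gamma_{s-1}u_s).$$

**Lemma 2.** For $0\le i\le n$,

$$J_k^i(x)=\min_u\mathsf E\Big[\|z_0\|^2_{R_0^{-1}}+\sum_{s=1}^k\|u_s\|^2+\alpha\sum_{s=0}^k\|y_s^{X_s}-H_s^{X_s}z_s\|^2\Big].\tag{9}$$

*Proof.* Equations (7) are the dynamic programming equations of this problem. The optimal remaining cost is $J_s^l(x)$ when $z_s=x$ and $X_{s+1}=l$. It is $U_s^j(x)$ once $X_s=j$ has been revealed and the residual at time $s$ has been paid. For $i=0$, average over $X_{k+1}$. ∎

*Proof of Lemma 1.*

**Step 1: the representation.** Split $u_s=\bar u_s+\tilde u_s$ and $z_s=\bar z_s+\tilde z_s$ into means and centered parts. Put

$$\zeta=\mathrm{col}(R_0^{-1/2}\bar z_0,\bar u_1,\dots,\bar u_k),\qquad r=Y-G\zeta.$$

Then $\bar z_s=C_s\zeta$, and the blocks of $r$ are $r_s^j=y_s^j-H_s^j\bar z_s$. Since $\tilde z_k=0$,

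$$\tilde z_s=-\sum_{l=1}^{k-s}M_s^{-1}\cdots M_{s+l-1}^{-1}\Gamma_{s+l-1}\tilde u_{s+l}.\tag{10}$$

The cost in (9) equals $\|\zeta\|^2+F(r,\tilde u)$, where

$$F(r,\tilde u)=\mathsf E\Big[\|\tilde z_0\|^2_{R_0^{-1}}+\sum_s\|\tilde u_s\|^2+\alpha\sum_s\|d_s\|^2\Big],\qquad d_s=r_s^{X_s}-H_s^{X_s}\tilde z_s.$$

This is a nonnegative quadratic form in $(r,\tilde u)$, defined for arbitrary $r$. Its minimum over centered controls is therefore a quadratic form $r^\top W^ir$. The mean and the centered part of a control can be chosen separately, so

$$J_k^i(x)=\min\big\{\|\zeta\|^2+\|Y-G\zeta\|_{W^i}^2:\ C_k\zeta=x\big\}.$$

The matrix $C_k$ has full row rank. Comparing the minimizer and the Hessian with those in (8) gives (5).

The choice $\tilde u=0$ gives $W^i\le\Omega^i\le\alpha I$ for $i\ge1$. It also gives $W^0\le I$ when $\alpha=n$.

**Step 2: a change of measure.** Fix $\tau\ge D$. Consider the indices $s\le k+1-\tau$ if $i\ge1$, and all $s\le k$ if $i=0$. Write $r_s=\mathrm{col}(r_s^1,\dots,r_s^n)$ and $\mathcal X_s=\sigma\{X_t:t\ge s\}$. Define

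$$\chi_s=\frac1{n\,(A^\tau)_{X_{s+\tau},X_s}}.$$

For every function $f$ on the sensors,

$$\mathsf E[\chi_sf(X_s)\mid\mathcal X_{s+\tau}]=\bar f:=\frac1n\sum_jf(j).\tag{11}$$

In other words, the reweighted chain forgets its position completely in $\tau$ steps.

Put $f_s(j)=(H_s^j)^\top r_s^j$ and

$$g_{s,l}=\mathsf E[\chi_sf_s(X_s)\mid\mathcal X_{s+l}]-\bar f_s.$$

By (11), $g_{s,l}=0$ for $l\ge\tau$. Also by (11),

$$\|r_s\|^2=n\mathsf E\big[\chi_s\|r_s^{X_s}\|^2\big]=n\mathsf E\big[\chi_s(r_s^{X_s})^\top d_s\big]+n\mathsf E\big[\chi_sf_s(X_s)^\top\tilde z_s\big].$$

Substitute (10), and recall that $\tilde u_{s+l}$ is centered and $\mathcal X_{s+l}$-measurable. With $\tilde u_t=0$ for $t>k$, this yields

$$\|r_s\|^2\le n\|\chi_sr_s^{X_s}\|_2\|d_s\|_2+n\gamma\sum_{l=1}^{\tau-1}\mu^l\|g_{s,l}\|_2\|\tilde u_{s+l}\|_2.$$

Suppose that $n\|\chi_sr_s^{X_s}\|_2\le c_0\|r_s\|$ and $n\|g_{s,l}\|_2\le c_l\|r_s\|$. Divide by $\|r_s\|$ where it is nonzero. Minkowski's inequality in $s$, followed by the Cauchy–Schwarz inequality, gives

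$$\sum_s\|r_s\|^2\le\Big[\frac{c_0^2}\alpha+\gamma^2\Big(\sum_{l=1}^{\tau-1}\mu^lc_l\Big)^2\Big]F(r,\tilde u),\tag{12}$$

where the left side runs over the indices under consideration.

**Step 3: a single sensor.** Take $\tau=D$. Conditioning on $X_{s+D}$ gives

$$\|\chi_sr_s^{X_s}\|_2^2\le\frac{\|r_s\|^2}{n^2a_D}.$$

Moreover, $\|g_{s,l}\|_2\le\|\chi_sf_s(X_s)\|_2\le h\|\chi_sr_s^{X_s}\|_2$. We may therefore take $c_0=a_D^{-1/2}$ and $c_l=ha_D^{-1/2}$. The bracket in (12) is then $K$, which completes (a).

**Step 4: the network estimate.** Let $i=0$ and $\alpha=n$. Given $X_s=j$, the probability that $X_{s+\tau}=l$ is $(A^\tau)_{lj}$. Hence $\mathsf E[\chi_s\mid X_s]=1$, and

$$\mathsf E[(\chi_s-1)^2\mid X_s=j]=\sum_l\frac{\big((A^\tau)_{lj}-1/n\big)^2}{(A^\tau)_{lj}}\le\varepsilon_\tau^2.$$

So we may take $c_0^2=n(1+\varepsilon_\tau^2)$. Next,

$$g_{s,l}=\big(A^lf_s-\bar f_s\big)(X_{s+l})+\mathsf E[(\chi_s-1)f_s(X_s)\mid\mathcal X_{s+l}].$$

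Therefore

$$\|g_{s,l}\|_2\le(\lambda^l+\varepsilon_\tau)\|f_s(X_s)\|_2\le(\lambda^l+\varepsilon_\tau)\,h\|r_s\|/\sqrt n,$$

and we may take $c_l=\sqrt n\,h(\lambda^l+\varepsilon_\tau)$. Taking the infimum over $\tau$ in (12) gives $W^0\ge(1+\kappa^2)^{-1}I$.

Finally, centered controls for the $n$ starting points combine into a centered control for the uniform start, and its cost is the average of their costs. Thus $W^0\le\frac1n\sum_{i\ge1}W^i$. Since $\frac1n\sum_{i\ge1}\Omega^i=I$,

$$\sum_{i=1}^n(\Omega^i-W^i)\le n(I-W^0)\le n\kappa^2I.$$

Each summand is nonnegative, and (b) follows. ∎

## 4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Set

$$Z=\mathrm{col}(I,G),\quad U=Z(Z^\top Z)^{-1/2},\quad S=C_k(Z^\top Z)^{-1/2},\quad \mathcal W=\mathrm{diag}(I,W^i),\quad B=U^\top\mathcal WU.$$

Then $U^\top U=I$. Formulas (5) and (6), which hold for $0\le i\le n$, give

$$P_k=SS^\top,\qquad P_k^i=SB^{-1}S^\top,\qquad\Pi_k^i=SB^{-1}U^\top\mathcal W^2UB^{-1}S^\top.\tag{13}$$

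(i) Let $i=0$ and $w=(1+\kappa^2)^{-1}$. By Lemma 1, $wI\le\mathcal W\le I$, which gives the bounds on $P_k^0$. It also gives $\mathcal W^2\le(1+w)\mathcal W-wI$. Hence

$$B^{-1}U^\top\mathcal W^2UB^{-1}\le(1+w)B^{-1}-wB^{-2}\le\frac{(1+w)^2}{4w}I=\Big(1+\frac{\kappa^4}{4(1+\kappa^2)}\Big)I.$$

(ii) Let $U_s$ consist of the rows of $U$ that correspond to the measurements at time $s$. Then

$$U_sU_s^\top=H_sC_s(I+G^\top G)^{-1}C_s^\top H_s^\top\le H_sP_sH_s^\top,$$

so $\|U_s\|^2\le\ell_s$. Since $|n(A^l)_{ij}-1|\le n\lambda^l$, Lemma 1(b) gives $\|(\mathcal W-I)U\|\le\delta_k$. Consequently $B\ge(1-\delta_k)I$, and

$$U^\top\mathcal W^2U=B^2+U^\top(\mathcal W-I)(I-UU^\top)(\mathcal W-I)U\le B^2+\delta_k^2I.$$

Substitution in (13) proves (ii).

(iii) With $F_s=H_s^\top H_s$, the Riccati recursion gives

$$P_{s|s-1}-P_s=P_sF_sP_s+P_sF_sP_{s|s-1}F_sP_s\ge P_sF_sP_s.$$

Thus $\ell_s^2\le nh^2\|H_sP_s\|^2\le nh^2\,\mathrm{tr}(P_{s|s-1}-P_s)$. Because $\mathrm{tr}P_{s+1|s}\le\mathrm{tr}P_s+m\gamma^2$, summation yields

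$$\sum_{s<N}\ell_s^2\le nh^2(\mathrm{tr}R_0+Nm\gamma^2).$$

It follows that $\limsup_N N^{-1}\sum_{s<N}\ell_s\le\gamma h\sqrt{mn}$. Treating the cases $\delta_k\le1/2$ and $\delta_k>1/2$ separately, we get from (ii)

$$\min\{1,\Delta_k^i\}\le4\delta_k^2\le8n^2\Big(\kappa^4+\sum_{s\le k}\lambda^{2(k+1-s)}\ell_s\Big).$$

Averaging over $k$ finishes the proof. ∎

The lower bounds use a parameter that is visible only through differences between sensors. Let $e=(e^j)$ be a unit eigenvector of $A$, orthogonal to $\mathbf 1$, whose eigenvalue $\lambda'$ satisfies $|\lambda'|=\lambda$. For $\rho=(\rho_0,\dots,\rho_k)^\top$, the *test system* has state $\mathrm{col}(x_s,b)$ with $b$ constant, prior covariance $\mathrm{diag}(1,R)$, and equations

$$x_{s+1}=\mu^{-1}x_s+\gamma\omega_{s+1},\qquad y_s^j=hx_s+\rho_se^jb+v_s^j.\tag{14}$$

Put $\nu_s=\sum_je^jv_s^j$ and $\eta_s=\sum_je^jy_s^j=\rho_sb+\nu_s$. Define

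$$\sigma_0=1+nh^2,\qquad t_s=(1+\gamma^2\mu^2\sigma_s)^{-1},\qquad\sigma_{s+1}=\mu^2t_s\sigma_s+nh^2.$$

Let $\Phi$ be the deterministic symmetric matrix whose quadratic form on $\mathbb R^{k+1}$ is

$$\psi^\top\Phi\psi=\|\psi\|^2-n\gamma^2h^2\sum_{s=0}^{k-1}t_s\Big(\sum_{l=0}^s(\lambda'\mu)^{s-l+1}t_l\cdots t_{s-1}\,\psi_l\Big)^2.\tag{15}$$

Empty products equal one.

**Lemma 3.** For (14) with $\alpha=n$, we have $0\le\Phi\le I$, and on every sample path

$$\hat b^0-b=\frac{\rho^\top\Phi\nu-b/R}{1/R+\rho^\top\Phi\rho},\qquad(P_k^0)_{22}=\frac1{1/R+\rho^\top\Phi\rho},\qquad(P_{k|l})_{22}=\frac1{1/R+\sum_{s\le l}\rho_s^2}.$$

Here $\hat b^i$ denotes the second component of $\hat\theta_k^i$.

*Proof.* Treat $b$ as a variable and put $r_s^j=y_s^j-\rho_se^jb$. By induction in (7),

$$\begin{aligned}
J_s^j(x,b)&=\sigma_sx^2-2q_s^jx+g_s^j,\\
U_{s+1}^j(x,b)&=\mu^2t_s\sigma_sx^2-2\mu t_sq_s^jx+g_s^j-\gamma^2\mu^2t_s(q_s^j)^2 ,
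\end{aligned}$$

where $q_s^j$ and $g_s^j$ do not depend on $x$. The vector $q_s=(q_s^j)$ and the average $\bar g_s=\frac1n\sum_jg_s^j$ satisfy

$$\begin{aligned}
q_0&=nhAr_0,& q_{s+1}&=A(\mu t_sq_s+nhr_{s+1}),\\
\bar g_0&=b^2/R+\|r_0\|^2,&\bar g_{s+1}&=\bar g_s+\|r_{s+1}\|^2-\gamma^2\mu^2t_s\|q_s\|^2/n.
\end{aligned}$$

Also, $\min_xJ_k^0(x,b)=\bar g_k-(\mathbf 1^\top q_k/n)^2/\sigma_k$.

Expand in an orthonormal eigenbasis of $A$ that contains $e$. The variable $b$ enters $r_s$ and $q_s$ only through their $e$-components, and $e^\top r_s=\eta_s-\rho_sb$. Therefore

$$\min_xJ_k^0(x,b)=b^2/R+(\eta-\rho b)^\top\Phi(\eta-\rho b)+\text{terms free of }b.$$

The first two formulas now follow from (8). The third holds because $e\perp\mathbf 1$ decouples $b$ from $x$ in the centralized problem. Finally, $\Phi\le I$ by (15), and $\Phi\ge0$ because $(P_k^0)_{22}>0$ for all $R$ and $\rho$. ∎

The test system is a limit of systems that satisfy Assumption 2 with the prescribed constants. For small $\epsilon>0$, take

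$$M_s=\mu^{-1}I_2,\quad\Gamma_s=\gamma I_2,\quad R_0=\mathrm{diag}(1,R/\epsilon^2),\quad H_s^j=\big(h-\epsilon\bar\rho,\ \epsilon\mu^s\rho_se^j\big),\tag{16}$$

where $\bar\rho$ is a fixed upper bound for $\max_{s\le k}|\mu^s\rho_s|$, and set $H_s^j=0$ for $s>k$. Then $\|H_s^j\|\le h$.

In the coordinates $(\theta_{s,1},\ \epsilon\mu^s\theta_{s,2})$, the coefficients of (16) tend to those of (14) as $\epsilon\to0$. Both filters commute with invertible linear changes of coordinates. For fixed $k$, they are also continuous in the coefficients. So the estimates and covariances converge to those of the test system.

*Proof of Theorem 3.* We begin with the upper bounds. If $\lambda\mu<1$, combine Theorem 2(i) with (4). If $\lambda\mu\ge1$, then $\mu>1$, and we take $\tau=\lceil\log(1/\gamma)/\log\mu\rceil$ in (3). Since $\varepsilon_\tau\le\lambda^l/\sqrt{a_D}$ for $l\le\tau$,

$$\kappa=O\Big(\lambda^\tau+\gamma\sum_{l<\tau}(\lambda\mu)^l\Big).$$

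This is $O(\gamma\log(1/\gamma))$ if $\lambda\mu=1$, and $O(\gamma^\beta)$ if $\lambda\mu>1$.

For the lower bounds, let $w\in[0,1)$ be the smallest eigenvalue of $\Phi$. By (15), the last coordinate vector is an eigenvector with eigenvalue $1$. Let $\rho$ be the sum of this vector and a unit eigenvector for $w$. Apply Lemma 3 and (16), letting first $\epsilon\to0$ and then $R\to\infty$. We obtain

$$\Delta^*(\gamma)\ge\frac{\|\rho\|^2\|\Phi\rho\|^2}{(\rho^\top\Phi\rho)^2}-1=\frac{(1-w)^2}{(1+w)^2}\ge\frac{(1-w)^2}4.\tag{17}$$

Put $\bar t=t_0\cdots t_{k-1}$. Choosing the sign of $\psi_l$ to be that of $(\lambda')^l$ in (15), we find that for any magnitudes $|\psi_l|$, not all zero,

$$1-w\ge\frac{n\gamma^2h^2\,\bar t^{\,2}}{\|\psi\|^2}\sum_{s<k}\Big(\sum_{l\le s}(\lambda\mu)^{s-l+1}|\psi_l|\Big)^2.\tag{18}$$

Suppose that $\lambda\mu<1$. Take $|\psi_l|=1$ for $l<k$ and $\psi_k=0$. For fixed $k$ we have $\bar t\to1$ as $\gamma\to0$, so

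$$\liminf_{\gamma\to0}\frac{1-w}{\gamma^2}\ge\frac{nh^2}k\sum_{s<k}\Big(\sum_{l=1}^{s+1}(\lambda\mu)^l\Big)^2.$$

As $k\to\infty$, the right side tends to $nh^2(\lambda\mu)^2/(1-\lambda\mu)^2$. With (17), this proves the first case.

Suppose that $\lambda\mu\ge1$, and take $k=\lfloor\log(1/\gamma)/\log\mu\rfloor$. Since $\sigma_s=O(\mu^{2s})$, the product

$$\bar t\ge\exp\Big(-\gamma^2\mu^2\sum_{s<k}\sigma_s\Big)$$

is bounded away from zero. If $\lambda\mu=1$, the same $\psi$ in (18) gives $1-w\ge c\gamma^2k^2$ for a constant $c>0$. If $\lambda\mu>1$, the choice $\psi=(1,0,\dots,0)^\top$ gives $1-w\ge c\gamma^2(\lambda\mu)^{2k}\asymp\gamma^{2\beta}$. In both cases (17) completes the proof. ∎

## 5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Clearly (a) implies (b).

With or without feedback, the law of $\theta_k$ given $\mathcal Y_k$ is Gaussian with covariance $P_k$ [15]. Project onto a leading eigenvector of $P_k$. A centered Gaussian variable has the smallest $p$th absolute moment among its translates. So there is $c_p>0$ such that every estimator satisfies

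$$\mathbb E\|\hat\theta_k-\theta_k\|^p\ge c_p\,\mathbb E\|P_k\|^{p/2}.$$

Thus (b) implies (c).

The pathwise part of Theorem 1 gives

$$P_k^i\le K\big(P_{k+1-D}+(D-1)\gamma^2I\big),\qquad k\ge D-1,\tag{19}$$

and $P_k^i\le K(R_0+k\gamma^2I)$ for smaller $k$. In open loop, the error given $\mathcal S$ is centered Gaussian with covariance at most $\alpha P_k^i$. Hence (c) implies (a).

Now allow feedback, and assume (c) for all $p$. Put

$$\mathcal V_k=\max_{i\ge1}\|\hat\theta_k^i-\theta_k\|^2_{(P_k^i)^{-1}},\qquad\pi_k=1+2\gamma^{-2}\max_{i\ge1}\|P_k^i\|.$$

By (19), every moment of $\pi_k$ is bounded in $k$. Completing the square in (2) shows that

$$\|\hat\theta_k^i-\theta_k\|^2_{(P_k^i)^{-1}}\le\sum_ja_{ij}\Big[\|\vartheta_k^j-\theta_k\|^2_{(R_k^j)^{-1}}+\alpha\|v_k^j\|^2\Big].$$

For the prediction step, use the inequality

$$\|x+x'\|^2_{(S+S')^{-1}}\le\|x\|^2_{S^{-1}}+\|x'\|^2_{(S')^{-1}}$$

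with $S=P_k^j+\frac{\gamma^2}2I$ and $S'=\frac{\gamma^2}2I$. Since $S^{-1}\le(1-1/\pi_k)(P_k^j)^{-1}$, we obtain

$$\mathcal V_{k+1}\le(1-1/\pi_k)\mathcal V_k+\zeta_{k+1},\qquad\zeta_k=2\|\omega_k\|^2+\alpha\sum_j\|v_k^j\|^2\quad(k\ge1).$$

Also $\mathcal V_0\le\zeta_0:=\|\theta_0\|^2_{R_0^{-1}}+\alpha\sum_j\|v_0^j\|^2$.

Let $\bar\pi_{k,l}$ be the arithmetic mean of $\pi_{k-l},\dots,\pi_{k-1}$. The harmonic–arithmetic mean inequality and the bound $\exp(-x)\le x^{-2}$ give

$$\prod_{s=k-l}^{k-1}(1-1/\pi_s)\le\exp(-l/\bar\pi_{k,l})\le\bar\pi_{k,l}^2/l^2.$$

Therefore $\mathcal V_k\le\zeta_k+\sum_{l=1}^kl^{-2}\,\bar\pi_{k,l}^2\,\zeta_{k-l}$. By the Minkowski and Hölder inequalities, every moment of $\mathcal V_k$ is bounded in $k$. Since $\|\hat\theta_k^i-\theta_k\|^2\le\gamma^2\pi_k\mathcal V_k$, statement (a) holds for all $p$. ∎

*Proof of Theorem 5.* Consider the test system with $\mu=R=1$ and $k$ even, under the feedback

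$$\rho_s=0\quad(s\text{ even}),\qquad\rho_s=\operatorname{sgn}\eta_{s-1}=\operatorname{sgn}\nu_{s-1}\quad(s\text{ odd}).$$

Then $\|\rho\|^2=k/2$ almost surely. For odd $s$, the expectation $\mathbb E[\rho_s\nu_l]$ is $\sqrt{2/\pi}$ if $l=s-1$, and zero otherwise.

Since $\sigma_s\le\max\{1,\gamma^{-2}\}+nh^2$, we have $t_s\ge t_*$ for some $t_*>0$ independent of $k$. In (15), all contributions to the entries $\Phi_{s,s-1}$ have the sign of $-\lambda'$. Keeping only the first contribution gives

$$|\Phi_{s,s-1}|\ge n\gamma^2h^2\lambda^3t_*^2,\qquad1\le s<k.$$

Hence $|\mathbb E[\rho^\top\Phi\nu-b]|\ge c_1k$, with $c_1>0$ independent of $k$. By Lemma 3 and Jensen's inequality,

$$\mathbb E\frac{(\hat b^0-b)^2}{(P_k^0)_{22}}=\mathbb E\frac{(\rho^\top\Phi\nu-b)^2}{1+\rho^\top\Phi\rho}\ge\frac{c_1^2k^2}{1+k}.\tag{20}$$

We now pass to the individual sensors. Let $\theta=\mathrm{col}(x_k,b)$ be the true state, and let $\check x^i$ minimize $J_k^i(\cdot,b)$. The definition of the network estimate and completion of squares give

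$$\frac{(\hat b^0-b)^2}{(P_k^0)_{22}}\le\frac1n\sum_{i=1}^n\|\hat\theta_k^i-\theta\|^2_{(P_k^i)^{-1}}=\frac1n\sum_{i=1}^n\Big[\sigma_k(\check x^i-x_k)^2+\frac{(\hat b^i-b)^2}{(P_k^i)_{22}}\Big].$$

Here $\check x^i$ is the output of the scalar filter (2) applied to the data $hx_s+v_s^j$, which involve no feedback. So Theorem 1 gives $\mathbb E\,\sigma_k(\check x^i-x_k)^2\le n$. Moreover, $W^i\le nI$ in (5) gives $1/(P_k^i)_{22}\le1+n\|\rho\|^2\le1+nk$. Together with (20), these bounds yield

$$\frac1n\sum_{i=1}^n\mathbb E(\hat b^i-b)^2\ge\frac{c_1^2k^2/(1+k)-n}{1+nk}\ge c_2>0$$

for all large even $k$. In contrast, Lemma 3 gives $(P_{k|k+1-D})_{22}\le2/(k-D)$.

Finally, apply the same feedback to (16) with $\bar\rho=1$. This system satisfies Assumptions 2 and 4. At even times we still have $\eta_s=\nu_s$, so $\rho$ does not depend on $\epsilon$, and it takes finitely many values. Continuity and Fatou's lemma give

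$$\liminf_{\epsilon\to0}\frac{\epsilon^2}n\sum_{i=1}^n\mathbb E\|\hat\theta_k^i-\theta_k\|^2\ge c_2,\qquad\limsup_{\epsilon\to0}\epsilon^2\,\mathbb E\,\mathrm{tr}P_{k|k+1-D}\le\frac2{k-D}.$$

Taking $k$ large and then $\epsilon$ small proves the theorem. ∎

## 6 Concluding remarks

For exogenous signals satisfying Assumption 2, one exchange per sample keeps every sensor within a constant factor of the delayed centralized filter, with no excitation condition. For $\alpha=n$ and small process noise, the order of the worst-case loss of the network estimate is determined by the mixing rate of the graph and the contraction rate of the state. In Gaussian parameter tracking, feedback preserves the stability of all moments whenever any estimator achieves it, but it can make the ratio of the errors arbitrarily large.

Several questions remain open. We have not determined $\Delta^*(\gamma)$ for fixed $\gamma$, nor the best constant in Theorem 1. It would also be useful to modify (2), still using only neighbor averaging, so that the constant-factor bound holds under feedback.
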